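# Fuzzy Description Logics with Continuous Connectives and General Inclusions: Best Degree Bounds at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend Straccia's computation of best degree bounds in fuzzy $\mathcal{ALC}(\mathbf D)$ from acyclic terminologies to general concept inclusions, over real truth degrees and for continuous connectives, modifiers and domain predicates. Exact reasoning is undecidable there, so we shift the degrees of the inclusions by a tolerance $\tau$. We show that: ($i$) for semialgebraic functions, one algorithm decides each entailment at all rational tolerances except at most one, and approximates the bound to any precision at all but countably many real tolerances; ($ii$) the approximation result extends to fuzzy $\mathcal{SHOIQ}(\mathbf D)$ with computable functions, if the assertions are shifted too; ($iii$) in that setting, for Lipschitz, polynomial-time functions, finding some $0<\tau\le2^{-p}$ together with its bound to $p$ bits has the complexity of classical reasoning; and ($iv$) neither the tolerance nor continuity can be dropped.

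## 1 INTRODUCTION

*Description Logics* (DLs) underlie the ontology languages of the Semantic Web. Their fuzzy versions let an ontology speak of young persons or fast cars, by giving each statement a truth degree in $[0,1]$. The central task is then the *Best Degree Bound* (BDB) problem: find the largest degree $glb(\mathcal K,\alpha)$ to which a knowledge base $\mathcal K$ entails a statement $\alpha$.

Straccia [17, Proposition 2] solved this problem for fuzzy $\mathcal{ALC}(\mathbf D)$ by means of one *bounded Mixed Integer Program* (bMIP). His result assumes an acyclic terminology, piecewise linear functions and a fixed finite precision. He left open the treatment of general inclusions, even of $A\sqsubseteq\exists R.A$, and the extension to the constructors of OWL DL.

General inclusions have since turned out to make Łukasiewicz $\mathcal{ALC}$ undecidable [9, 6]. Known algorithms for degrees therefore keep terminologies acyclic [4, 2], restrict the connectives [8, 13], or replace $[0,1]$ by a finite set [5, 3]. The last option changes the logic, and by itself says nothing about the real-valued bound.

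We keep the real interval, the Łukasiewicz connectives and arbitrary inclusions. At *tolerance* $\tau$, the axiom $C\sqsubseteq D$ asks that $C(u)\le D(u)+\tau$ for all $u$. All functions are continuous, and roles are combined by the minimum, Łukasiewicz or product t-norm. Our results are the following.

($i$) In $\mathcal{ALC}(\mathbf D)$ with semialgebraic functions, we compute certified lower and upper bounds on $glb$. Definitions, assertions and the query are left exact. The lower bounds always converge to $glb$, and the upper bounds do so for all but countably many real $\tau$. Each entailment is decided at all rational $\tau$ but at most one. For piecewise linear functions each bound is the optimum of one bMIP. Without general inclusions this optimum is exactly $glb$, which recovers the conclusion of [17].

($ii$) If assertions receive the tolerance too, the convergence results hold with transitive and inverse roles, role hierarchies, nominals and number restrictions, for all computable continuous functions. These include $x^2$, $\sqrt x$ and Gaussian membership functions.

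($iii$) For *every* knowledge base in ($ii$) and every $p$, we find a tolerance $0<\tau\le2^{-p}$ and the bound at that tolerance to within $2^{-p}$. For Lipschitz, polynomial-time functions, this task is polynomial-time equivalent to reasoning in the corresponding classical DL.

($iv$) The qualifications are necessary. At $\tau=0$, the bounds in Łukasiewicz $\mathcal{ALC}(\mathbf D)$ with piecewise linear functions and general inclusions are exactly the left-computably-enumerable reals in $[0,1]$. Adding any discontinuous piecewise linear connective lets a non-computable bound persist for all $0\le\tau<1$.

Section 2 defines the logics and Section 3 gives the algorithms. Section 4 compares them with earlier work and Section 5 concludes. Two longer arguments are placed in the appendices.

## 2 FUZZY DESCRIPTION LOGICS WITH GENERAL INCLUSIONS

A *connective* is a continuous function $f:[0,1]^k\to[0,1]$. Modifiers are unary connectives, and $\top,\bot$ are nullary ones. The concrete domain is a closed bounded real interval, which we rescale to $[0,1]$. A *fuzzy domain predicate* is a continuous $d:[0,1]\to[0,1]$. As in [17], a crisp predicate has to be replaced by a steep continuous one.

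All these functions are *computable*: they come with programs for approximating them at rational points and for a modulus of uniform continuity. We distinguish three special classes.

- A *semialgebraic* function has its graph given by a formula of real arithmetic.
- A *piecewise linear* function is given by rational polytopes covering the cube, with a rational affine function on each.
- An *efficient* function comes with a Lipschitz constant for the maximum norm, in binary. It can be evaluated to $k$ bits in time bounded by a fixed polynomial in $k$ and the input size.

Piecewise linear functions, $x^2$, $xy$ and Gaussians with rational parameters are efficient.

We fix a t-norm $x\otimes y$ among $\min(x,y)$, $\max(x+y-1,0)$ and $xy$. Each is 1-Lipschitz in either argument. Negation $\neg$ is the connective $1-x$, and $\sqcap,\sqcup$ are $\otimes$ and its dual.

**Syntax.** An *abstract role* is a role name or its inverse. With $T$ a concrete role and $n\ge1$ in binary, the concepts of fuzzy $\mathcal{SHOIQ}(\mathbf D)$ are

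$$C\longrightarrow A\mid\{a\}\mid f(C_1,\dots,C_k)\mid\exists R.C\mid{\ge}n\,R.C\mid\exists T.d .$$

We write $\forall R.C$ for $\neg\exists R.\neg C$, and define $\forall T.d$ and at-most restrictions by duality as well. A *knowledge base* $\mathcal K$ consists of:

- an acyclic TBox of axioms $A=C$ and $A\sqsubseteq C$, at most one for each name $A$ (the other names are *primitive*);
- an ABox of *assertions* $\langle a{:}C,n\rangle$ and $\langle(a,b){:}R,n\rangle$, and of axioms $a\approx b$ and $a\not\approx b$;
- *general inclusions* $\langle C\sqsubseteq D,n\rangle$, with no restriction on cycles;
- role inclusions $R\sqsubseteq S$ and transitivity axioms for abstract roles;
- declarations that a role is a *feature*, or that a primitive name or abstract role is *crisp*.

Degrees $n$ in the input are rational. We allow them to lie outside $[0,1]$.

Let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions and their inverses. A role is *transitive* if it or its inverse is declared so. A role $R$ is *simple* if there is no transitive $S\sqsubseteq^*R$. Abstract features, crisp roles and roles in number restrictions must be simple.

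Fuzzy $\mathcal{ALC}(\mathbf D)$ omits inverses, nominals, number restrictions, role inclusions and transitivity. It keeps general inclusions.

**Semantics.** An interpretation $\mathcal I$ has a non-empty domain, maps individuals to elements, and gives names and roles real degrees in $[0,1]$. A nominal $\{a\}$ has degree 1 at $a^{\mathcal I}$ and 0 elsewhere. Omitting the superscript $\mathcal I$, and with $\sup\emptyset=0$,

$$\begin{aligned}
f(C_1,\dots,C_k)(u)&=f(C_1(u),\dots,C_k(u)),\\
(\exists R.C)(u)&=\sup_w R(u,w)\otimes C(w),\\
({\ge}n\,R.C)(u)&=\sup_{w_1,\dots,w_n\text{ distinct}}\ \min_i R(u,w_i)\otimes C(w_i),\\
(\exists T.d)(u)&=\sup_o T(u,o)\otimes d(o).
\end{aligned}$$

Suprema need not be attained. TBox axioms and role inclusions hold pointwise. Transitivity means $R(u,w)\otimes R(w,z)\le R(u,z)$. A feature gives each element at most one successor of positive degree, and crisp symbols have degrees in $\{0,1\}$. An assertion holds if its degree is at least $n$. A general inclusion holds if

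$$1-C(u)+D(u)\ge n\quad\text{for all }u.$$

For $n\le1$ this is the usual graded Łukasiewicz inclusion, and for $n=1$ it says $C\le D$. An inclusion graded by another continuous implication is written $\langle\top\sqsubseteq(C\Rightarrow D),n\rangle$.

For a query $\alpha=a{:}Q$, let

$$glb(\mathcal K,\alpha)=\inf\{Q^{\mathcal I}(a^{\mathcal I}):\mathcal I\models\mathcal K\},\qquad\inf\emptyset=1 .$$

For $n\in[0,1]$ we have $\mathcal K\models\langle\alpha,n\rangle$ iff $glb(\mathcal K,\alpha)\ge n$. A subsumption query $A\sqsubseteq B$ is the case $Q=(A\Rightarrow B)$ with $a$ fresh, so it needs no separate treatment.

**Tolerance.** For real $\sigma,\tau$, let $\mathcal K[\sigma,\tau]$ arise by subtracting $\sigma$ from the degree of each assertion and $\tau$ from that of each general inclusion. All other axioms stay exact. Put

$$F(\tau)=glb(\mathcal K[0,\tau],\alpha),\qquad H(\tau)=glb(\mathcal K[\tau,\tau],\alpha).$$

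Both functions are non-increasing, and $F(0)=H(0)=glb(\mathcal K,\alpha)$.

**Example 1** *Take the Łukasiewicz t-norm, the modifier $h(x)=(1+x)/3$, the recursive axiom*

$$\langle h(\forall\mathtt{mentor}.\mathtt{Trusted})\sqsubseteq\mathtt{Trusted},1\rangle$$

*and the query $a{:}\mathtt{Trusted}$. At tolerance $\tau$, the infimum $\mu$ of $\mathtt{Trusted}$ in a model satisfies $\mu\ge(1+\mu)/3-\tau$. For $|\tau|\le\frac13$, a person who is her own mentor attains equality. Hence $F(\tau)=\frac12-\frac32\tau$ in this range.*

**Example 2** *Take $h(x)=\min(1,2x)$, the axioms $\langle h(A)\sqsubseteq A,1\rangle$ and $\langle a{:}A,0.1\rangle$, and the query $a{:}A$. For $\tau\ge0$ the inclusion says that $A\le\tau$ or $A\ge1-\tau$. So $F(\tau)=1-\tau$ for $0\le\tau<0.1$, and $F$ jumps to $0.1$ at $\tau=0.1$.*

## 3 REASONING WITH GENERAL INCLUSIONS

The plan is to compute a number that lies between the bounds at two nearby tolerances. It is a lower bound for one of them and an upper bound for the other. Since a monotone function has few jumps, such numbers determine $glb$ almost everywhere.

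**Preprocessing.** Replace each TBox axiom $A\sqsubseteq C$ by $A=\min(C,A^*)$, with $A^*$ fresh. We regard defined names as pointers to their definitions and do not unfold them.

Next we remove concrete roles. Let $\exists T.d_1,\dots,\exists T.d_k$ be the restrictions on $T$. Take fresh names $P_j,V_j$ for $j\le k$, or a single pair if $T$ is a feature, and replace $\exists T.d_i$ by

$$\max_j\ P_j\otimes d_i(V_j).$$

This preserves $F$ and $H$. Given the new names, put $T(u,o)=\sup\{P_j(u):V_j(u)=o\}$. Conversely, given $T$, choose values $o$ along which $T(u,o)\otimes d_j(o)$ tends to its supremum. Let $(P_j(u),V_j(u))$ be a limit point of the pairs $(T(u,o),o)$. By continuity this pair attains the $j$-th supremum and exceeds none of the others. For a feature, use its only successor, or degree 0 if there is none.

Let $\mathcal N$ be the set of subconcepts of $\mathcal K$ and $Q$. Whenever $\exists R.C\in\mathcal N$, we add $\exists S.C$ for each transitive $S\sqsubseteq^*R$. The size $N$ of $\mathcal N$ is polynomial in the input.

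**Stability.** A *$\gamma$-labelling* of $\mathcal I$ assigns numbers $v(u,C)\in[0,1]$, for $C\in\mathcal N$, that obey each semantic clause up to $\gamma$. That is, $v(u,C)$ is within $\gamma$ of the result of the clause for $C$ when $v$ is used for the immediate subconcepts. For primitive names and nominals it is within $\gamma$ of $C^{\mathcal I}(u)$.

**Lemma 1** *Given $\eta>0$, one can compute $\gamma>0$ such that every $\gamma$-labelling of every $\mathcal I$ satisfies $|v(u,C)-C^{\mathcal I}(u)|\le\eta$. If all connectives are $L$-Lipschitz, with $L\ge1$, then $\gamma=\eta/(2L)^N$ suffices.*

*Proof.* The clauses for restrictions are 1-Lipschitz in the supremum norm. Put $\eta_N=\eta$. Going downwards, choose $\eta_h\le\eta_{h+1}/2$ so that changing the arguments of any connective by at most $\eta_h$ changes its value by at most $\eta_{h+1}/2$. Let $\gamma=\eta_0$. By induction, the error at a concept of height $h$ is at most $\eta_h$. In the Lipschitz case take $\eta_h=\eta_{h+1}/(2L)$. ∎

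Thus errors accumulate along the syntax of a concept, but not along the cycles of a model.

**Lemma 2** *$F$ and $H$ are continuous from the right.*

*Proof.* Let $\Psi$ be either function, let $\tau_i\downarrow\tau$, and put $c=\lim\Psi(\tau_i)\le\Psi(\tau)$. We may assume $c<1$. Choose models $\mathcal I_i$ at tolerance $\tau_i$ with $Q(a)\le c+1/i$. Form the ultraproduct of their domains along a non-principal ultrafilter, and interpret names and roles by ultralimits, as in [10].

By induction, the degree of every concept is the ultralimit of its degrees. For connectives this is continuity. For restrictions, $n$ distinct elements of the ultraproduct are distinct in almost all factors, which gives one inequality. If the ultralimit is positive, witnesses within $1/i$ of the supremum in $\mathcal I_i$ give the other.

Role axioms, declarations and (in)equalities also pass to the limit. We obtain a model at tolerance $\tau$ with $Q(a)\le c$. ∎

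**A program for $\mathcal{ALC}(\mathbf D)$.** Fix a rational $\delta>0$. Choose $\gamma$, the reciprocal of an integer, by Lemma 1 for $\eta=\delta/2$. We will describe a model exactly near the named individuals, and up to $\gamma$ elsewhere.

A vector $v\in[0,1]^{\mathcal N}$ is *coherent* if:

- $v_C=f(v_{C_1},\dots,v_{C_k})$ whenever $C=f(C_1,\dots,C_k)$;
- $1-v_C+v_D\ge n$ for each general inclusion $\langle C\sqsubseteq D,n\rangle$;
- its entries for crisp names are 0 or 1.

Give each feature one *slot*, and each other role $R$ one slot for every $\exists R.C\in\mathcal N$. A *fan* assigns to each slot $s$ a vector $w_s$ and a degree $\rho_s\in[0,1]$, which is 0 or 1 if the role is crisp. It *supports* $v$ if, for all $\exists R.C\in\mathcal N$,

$$v_{\exists R.C}=\max_{s\text{ a slot of }R}\rho_s\otimes w_{s,C}.\tag{1}$$

For a set $Y$ of vectors, let $\Phi(Y)$ consist of the coherent vectors supported by a fan whose vectors lie in $Y$. The operator $\Phi$ is monotone and preserves compactness.

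Divide $[0,1]^{\mathcal N}$ into closed *cells* of side $\gamma$. Repeatedly delete every cell that misses $\Phi(Y)$, where $Y$ is the union of the current cells. Let $X$ be the union of the cells that survive. Each of them meets $\Phi(X)$.

Let $\ell\ge1$ bound the nesting depth of restrictions in $\mathcal N$. The program $P_\delta$ chooses an identification of the individuals that respects $\approx$ and $\not\approx$. For each resulting individual $b$ it has a coherent vector $v_b$, a fan, and degrees $\rho_{R,b,b'}$ towards all individuals $b'$. The constraints are:

**P1.** Equation (1) holds at $b$, with the terms $\rho_{R,b,b'}\otimes v_{b',C}$ added to the maximum.

**P2.** Crisp roles have degrees 0 or 1. For each feature, all degrees leaving $b$, including that of its slot, are 0 with at most one exception.

**P3.** The numbers $v_{b,C}$ and $\rho_{R,b,b'}$ satisfy the assertions.

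**P4.** The vectors in the fan of $b$ lie in $\Phi^\ell(X)$.

Writing out P4 gives a forest. The individuals are at level 0, coherent vectors with supporting fans are at levels $1,\dots,\ell$, and vectors of $X$ are at level $\ell+1$. The feasible set is compact. Let $m$ be the minimum of $v_{a,Q}$ on it, or 1 if it is empty.

**Proposition 1** *Let $\mathcal K,\alpha$ be in $\mathcal{ALC}(\mathbf D)$, with general inclusions and continuous semialgebraic functions. Then $m$ is an algebraic number that can be computed exactly, and*

$$F(\delta)\le m\le F(0).$$

*If $m<1$, then $\mathcal K[0,\delta]$ has a finite model with $Q(a)=m$. If $\otimes$ and all functions are piecewise linear and $\delta=2^{-p}$, then $P_\delta$ is one bMIP, which can be built in time $2^{\mathrm{poly}(|\mathcal K|+|\alpha|+p)}$.*

*Proof. From a model to a solution.* Let $\mathcal I\models\mathcal K$. Write $\bar u$ for the vector of degrees at $u$, and let $W$ be the closure of the set of all $\bar u$.

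We claim that $W\subseteq\Phi(W)$. Fix $u$. For the slot of $\exists R.C$, choose elements $w$ along which $R(u,w)\otimes C(w)$ tends to its supremum, and take a limit point of $(R(u,w),\bar w)$. For a feature take its successor, or any element with degree 0 if there is none. This fan supports $\bar u$. As $\Phi(W)$ is compact, the claim follows.

By induction, no cell meeting $W$ is ever deleted. Hence $W\subseteq X$, and so $W\subseteq\Phi^\ell(W)\subseteq\Phi^\ell(X)$.

Now read the identification, the $v_b$ and the $\rho_{R,b,b'}$ from $\mathcal I$. Build the fan of $b$ as above, using only unnamed elements. If there are none, use degrees 0 and any vector of $W$. This satisfies P1–P4 with objective value $Q^{\mathcal I}(a^{\mathcal I})$. Thus $m\le F(0)$.

*From a solution to a model.* If there is no solution, then $m=1\ge F(\delta)$. Otherwise take an optimal one. For each surviving cell $c$, choose $v_c\in c\cap\Phi(X)$ and a supporting fan with vectors in $X$.

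The domain of $\mathcal I$ consists of the forest nodes at levels $0,\dots,\ell$ and all pairs $(c,s)$ of a surviving cell and a slot. The element $(c,s)$ carries $v_c$ and its fan. Primitive names are read from the vectors, and edges within the forest are read from the solution.

It remains to realize the fans at level $\ell$ and at the pairs. For a slot $s$ with entry $(\rho_s,w_s)$, choose a surviving cell $c$ containing $w_s$, and draw an edge of degree $\rho_s$ to $(c,s)$. Different slots of an element have different targets, so this is well defined. All other role degrees are 0. The declarations and (in)equalities hold.

Replacing $w_s$ by $v_c$ changes each entry by at most $\gamma$. So the vectors form a $\gamma$-labelling of $\mathcal I$, and they are within $\delta/2$ of the true degrees. As they are coherent, the general inclusions hold at tolerance $\delta$.

Moreover, at level $j\le\ell$ the labels of concepts of nesting depth at most $\ell-j$ are *exact*. This follows by induction on the concept, because no fan at a level smaller than $\ell$ was altered. In particular all labels at level 0 are exact. Hence the assertions hold unchanged and $Q(a)=m$, which gives $F(\delta)\le m$.

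*Effectiveness.* The deletion tests and the minimum are expressible in real arithmetic, so Tarski's decision procedure applies.

In the piecewise linear case, $\log(1/\gamma)$ is polynomial by Lemma 1. There are therefore exponentially many cells and forest nodes. A deletion test tries all choices of a cell for each slot and of a linear piece for each constraint, and solves a linear program for each choice.

The program $P_\delta$ is an exponential-size combination, by conjunctions and disjunctions, of non-strict linear inequalities over $[0,1]$. Give every disjunct a 0-1 control variable $y$. Within it, replace $g(\mathbf x)\ge0$ by $g(\mathbf x)\ge-B(1-y)$, where $B$ bounds $|g|$ on the cube. Require the control variables of a disjunction to sum to that of the enclosing disjunct, or to 1 at the top. The result is a bMIP. ∎

Without general inclusions $F$ is constant, so $m=glb(\mathcal K,\alpha)$ for every $\delta$.

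**Grid models for $\mathcal{SHOIQ}(\mathbf D)$.** Transitivity raises a new difficulty. It combines degrees along paths of unbounded length, so rounding errors could add up. We choose a grid on which they do not.

Given $\delta$, put $\eta=\delta/3$. Choose $\gamma=2^{-k}\le\min(\eta,\frac12)$ so that $3\gamma$-labellings have error at most $\eta/2$. For the minimum and Łukasiewicz t-norms, let $G$ be the set of multiples of $\gamma$ in $[0,1]$. For the product, let

$$G=\{(1-\gamma)^i:0\le i\le k2^k\}\cup\{0\}.$$

Its least positive element is at most $e^{-k}\le\gamma$. In all cases, consecutive elements of $G$ differ by at most $\gamma$ and have indices of $O(k)$ bits.

Let $\lfloor x\rfloor$ denote rounding down to $G$, and put $x*y=\lfloor x\otimes y\rfloor$ for $x,y\in G$. On the uniform grid, $*$ equals $\otimes$. On the geometric grid, it adds exponents and returns 0 on overflow. So $*$ is associative and monotone, and for any number of factors from $G$,

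$$0\le(x_1\otimes\dots\otimes x_j)-(x_1*\dots*x_j)\le\gamma.\tag{2}$$

For each connective $f$, fix a computable $\hat f$ with arguments and values in $G$ and $|\hat f-f|\le3\gamma$. Also fix an *approximate test* for $x\ge n$: it accepts if $x\ge n-\eta$ and rejects if $x<n-2\eta$.

A *grid model* has a domain, an interpretation of the individuals, $G$-valued roles and labels $v(u,C)\in G$, such that:

**G1.** The role inclusions, declarations and (in)equalities hold, and nominals have their correct labels.

**G2.** $v(u,f(C_1,\dots,C_j))=\hat f(v(u,C_1),\dots,v(u,C_j))$.

**G3.** The labels of restrictions obey their semantic clauses with $*$ in place of $\otimes$.

**G4.** $v(u,\exists R.C)\ge S(u,w)*v(w,\exists S.C)$ for all $u,w$ and all transitive $S\sqsubseteq^*R$.

**G5.** All assertions, and all instances $1-v(u,C)+v(u,D)\ge n$ of general inclusions, pass the approximate test.

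**Lemma 3** *If $\mathcal K$ is satisfiable, it has a grid model. If it has a grid model, then $\mathcal K[\delta,\delta]$ is satisfiable.*

*Proof.* Given $\mathcal I\models\mathcal K$, round down all roles and primitive names, and define the remaining labels by G1–G3. Rounding is monotone and fixes 0 and 1, so G1 holds.

For transitive $S$ we have $\lfloor S(u,w)\rfloor*\lfloor S(w,z)\rfloor\le\lfloor S(u,z)\rfloor$. Together with associativity and $S\le R$, this gives G4.

The labels form a $3\gamma$-labelling of $\mathcal I$: the local error is at most $\gamma$ at names, $2\gamma$ at restrictions and $3\gamma$ at connectives. So every quantity tested in G5 is within $\eta$ of its value in $\mathcal I$, and passes.

Conversely, take a grid model. Let $R^+(u,w)$ be the supremum of $R(u,w)$ and of all products

$$S(u_0,u_1)\otimes\dots\otimes S(u_{j-1},u_j),$$

where $j\ge1$, $u_0=u$, $u_j=w$ and $S\sqsubseteq^*R$ is transitive. This operation commutes with inverses, preserves role inclusions and leaves simple roles unchanged. If $R$ is transitive, then $R^+$ is the supremum over all $R$-paths, and so it satisfies transitivity. Let $\mathcal I$ have the roles $R^+$, with primitive names given by their labels.

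Along an $S$-path as above, applying G4 $j-1$ times and then G3 gives

$$v(u,\exists R.C)\ge S(u_0,u_1)*\dots*S(u_{j-1},u_j)*v(w,C).$$

For $j=1$ this uses $S\le R$. By (2) and G3 it follows that

$$v(u,\exists R.C)\le\sup_wR^+(u,w)\otimes v(w,C)\le v(u,\exists R.C)+\gamma .$$

Number restrictions involve simple roles, so their local error is also at most $\gamma$. Hence $v$ is a $3\gamma$-labelling of $\mathcal I$. Each quantity tested in G5 is at least $n-2\eta$ in the grid model, and so at least $n-3\eta=n-\delta$ in $\mathcal I$. ∎

**Lemma 4** *Existence of a grid model is decidable. For efficient functions and $\delta=2^{-p}$, with $p$ in unary, it is in NExpTime. It is in ExpTime without nominals, and in PSpace for $\mathcal{ALC}(\mathbf D)$ without general inclusions.*

The proof is in Appendix A.

**Proposition 2** *Let $\mathcal K,\alpha$ be in $\mathcal{SHOIQ}(\mathbf D)$, with computable continuous functions, and let $\delta=2^{-p}$ with $p\ge1$. With $O(p)$ grid model tests one can compute a rational $m\in[0,1]$ such that*

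$$H(\delta)-\delta\le m\le H(0).$$

*Proof.* Put $\delta'=\delta/2$. For a multiple $c$ of $\delta'$ in $[0,1]$, test $\mathcal K\cup\{\langle a{:}\neg Q,1-c\rangle\}$ for a grid model with parameter $\delta'$. By Lemma 3, failure implies $H(0)\ge c$, and success implies $H(\delta)\le c+\delta'$.

If the test fails at 1, return 1. Otherwise, if it succeeds at 0, return 0. In the remaining case, bisection finds a $c$ where it fails while it succeeds at $c+\delta'$. Return this $c$. ∎

**The BDB problem.** We can now state the main result.

**Proposition 3** *Let $\Psi=F$ under the hypotheses of Proposition 1, or $\Psi=H$ under those of Proposition 2. There are algorithms, uniform in $\mathcal K$ and $\alpha$, for the following tasks.*

*(a) Produce lower bounds that converge to $glb(\mathcal K,\alpha)$.*

*(b) From rational approximations to a real $\tau$, produce intervals containing $\Psi(\tau)$. They shrink to a point whenever $\Psi$ is continuous at $\tau$, hence for all but countably many $\tau$.*

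*(c) Given $p\ge1$, find a rational $0<\tau\le2^{-p}$ and an interval of length at most $2^{-p}$ containing $\Psi(\tau)$. This takes $p+3$ applications of Proposition 1 or 2, at a precision of $O(p)$ bits.*

*In the case $\Psi=F$, the following also hold.*

*(d) There is a procedure for $\mathcal K[0,\tau]\models\langle\alpha,n\rangle$, with $\tau$ and $n\in[0,1]$ rational, that never errs. For each $\mathcal K,\alpha,n$, it halts for all $\tau$ with at most one exception.*

*(e) If $F$ is continuous at $\tau$, then restricting to finite models does not change $F(\tau)$.*

*Proof.* For rational $t$, let $m(t,\delta)$ be the number computed for the knowledge base at tolerance $t$. In both cases,

$$\Psi(t+\delta)-\delta\le m(t,\delta)\le\Psi(t).\tag{3}$$

(a) By (3) and Lemma 2, the lower bounds $m(0,\delta)$ tend to $\Psi(0)$ as $\delta\to0$.

(b) Choose rationals $t\le\tau\le t'$ with $t'-t\le\delta$. By (3),

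$$\Psi(\tau+2\delta)-\delta\ \le\ m(t',\delta)\ \le\ \Psi(\tau)\ \le\ m(t-\delta,\delta)+\delta\ \le\ \Psi(\tau-2\delta)+\delta .$$

Output the second and fourth terms, and let $\delta\to0$. A monotone function has only countably many discontinuities.

(c) Let $M=2^{p+1}$, $\delta=2^{-2p-1}$ and $m_j=m(j\delta,\delta)$. By (3), $\Psi(j\delta)\in[m_j,\,m_{j-1}+\delta]$ for $1\le j\le M$.

Start with the index range $[0,M]$, whose drop $m_0-m_M$ is at most 1. Evaluate the midpoint and keep a half whose drop is at most half of the current one. After $p+1$ steps we have an index $j$ with $m_{j-1}-m_j\le1/M$. Then $\tau=j\delta\le2^{-p}$, and the interval has length at most $1/M+\delta\le2^{-p}$.

(d) Proposition 1 gives the sharper chain

$$F(\tau+\delta)\le m(\tau,\delta)\le F(\tau)\le m(\tau-\delta,\delta)\le F(\tau-\delta).$$

For $\delta=\frac12,\frac14,\dots$, answer *yes* if $m(\tau,\delta)\ge n$, and *no* if $m(\tau-\delta,\delta)<n$. Both answers are correct. Let $\tau^*$ be the supremum of $\{t:F(t)\ge n\}$ in the extended reals. The first test eventually succeeds if $\tau<\tau^*$, and the second if $\tau>\tau^*$.

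(e) Take a rational $t<\tau$ and $\delta\le\tau-t$. By Proposition 1, the infimum of $Q(a)$ over the finite models of $\mathcal K[0,\tau]$ is at most $m(t,\delta)\le F(t)$. It is also at least $F(\tau)$. Let $t\uparrow\tau$. ∎

**Corollary 1** *For $\Psi=H$, efficient functions and $p$ in unary, task (c) is equivalent under polynomial-time Turing reductions to a complete problem for:*

- *NExpTime, in $\mathcal{SHOIQ}(\mathbf D)$;*
- *ExpTime, if there are no nominals;*
- *PSpace, in $\mathcal{ALC}(\mathbf D)$ without general inclusions.*

*Proof.* The task needs $O(p^2)$ tests from Lemma 4.

Conversely, take a classical knowledge base without transitive roles, declare all its symbols crisp, and give all axioms degree 1. For $0\le\tau<1$, the bound of $a{:}\bot$ is 0 if the knowledge base is satisfiable and 1 otherwise. So $p=2$ decides satisfiability. The latter is hard for the three classes already in $\mathcal{ALCOIQ}$, in $\mathcal{ALC}$ with general inclusions, and in $\mathcal{ALC}$, respectively (see [18]). ∎

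**Example 3** *In Example 1, $F$ is continuous at 0. The two bMIP optima $m(0,\delta)$ and $m(-\delta,\delta)$ enclose the bound $\frac12$ of the unperturbed knowledge base in an interval of length at most $3\delta$. In Example 2, entailment of $\langle a{:}A,\frac12\rangle$ is decided for every rational $\tau\neq0.1$.*

**Limits.** A real is *left-computably-enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals. Some such reals are not computable, for example $\sum 2^{-i-1}$, summed over the indices $i$ of halting machines. So the following result, proved in Appendix B, shows that the hypotheses above are needed.

**Proposition 4** *Take the Łukasiewicz t-norm and continuous piecewise linear functions.*

*(a) The numbers $glb(\mathcal K,\alpha)$ in $\mathcal{ALC}(\mathbf D)$ with general inclusions are exactly the left-c.e. reals in $[0,1]$.*

*(b) With a transitive role and a role inclusion, $F$ can be constant and equal to any of these reals.*

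*(c) Suppose that $\mathcal{ALC}(\mathbf D)$ is extended by any discontinuous piecewise linear connective, or by the product residuum. Then $F$ and $H$ can equal any of these reals on all of $[0,1)$.*

By (a), the lower bounds of Proposition 3(a) have no computable rate of convergence in general. By (b), the assertions cannot stay exact in $\mathcal{SHOIQ}(\mathbf D)$. By (c), continuity cannot be dropped.

## 4 RELATED WORK

Our starting point is Straccia [17], from whom we take the BDB problem and the use of control variables to obtain a single program. Bobillo and Straccia [4] extended that method to other t-norms. Bobillo, Bou and Straccia [2] showed that the finite model property fails with general inclusions, and that the algorithms remain correct for unfoldable terminologies. Cerami and Straccia [9] proved undecidability for Łukasiewicz logic, and Borgwardt, Distel and Peñaloza [6] classified a large family of fuzzy DLs. For the continuous semantics of Proposition 1, parts (d) and (e) of Proposition 3 confine both failures to exceptional tolerances.

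Exact reasoning with general inclusions is possible under Gödel semantics [8] and in the non-expansive logic of Gebhart, Schröder and Wild [13]. Neither logic has the full Łukasiewicz connectives or general modifiers. Those results need no tolerance, and ours do not subsume them.

Finitely valued DLs reduce to classical ones [5, 7], and the fuzzyDL reasoner works with a discretized truth set [3]. These reductions introduce symbols for each truth value. Ours is polynomial in the number of *bits* of a truth value, and comes with guarantees for the real-valued semantics.

Several of our tools are known. The deletion of cells adapts Pratt's type elimination [15]. Condition G4 is a graded form of the usual elimination of transitive roles (see [18]). Lemma 2 is the compactness argument of continuous model theory [10]. Approximation of Łukasiewicz predicate logic by finite chains is classical, as is the approximation of degrees from below through Pavelka-style completeness [14]. The idea that an undecidable problem may become decidable on instances that withstand perturbation comes from hybrid systems [11, 1] and $\delta$-decidability [12]. To our knowledge, the two-sided bounds for general inclusions, the exact treatment of the ABox within them, and the resulting complexity bounds are new.

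## 5 CONCLUSIONS AND OUTLOOK

With continuous semialgebraic functions, the mixed integer approach to fuzzy $\mathcal{ALC}(\mathbf D)$, and its non-linear counterpart, extend to general inclusions at almost every tolerance. If assertions share the tolerance, best degree bounds can also be approximated in fuzzy $\mathcal{SHOIQ}(\mathbf D)$. For efficient functions, doing so at some arbitrarily small tolerance costs no more than classical reasoning. At a tolerance prescribed in advance, only convergence from below can be guaranteed.

Our programs enumerate all cells, and an implementation would have to generate them on demand. We have also not treated proportional quantifiers such as `most`, the other extension proposed in [17].

## A ON DECIDING GRID MODELS

We prove Lemma 4 using two published results, both valid for numbers in binary.

- Satisfiability in two-variable first-order logic with counting quantifiers is in NExpTime [16].
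- Knowledge base satisfiability in $\mathcal{ALCQI}b$ is in ExpTime [18]. This logic has inverse roles, qualified number restrictions and safe Boolean role expressions. The latter include all expressions $E\sqcap\beta$, with $E$ a role name and $\beta$ a Boolean combination of roles.

**Circuits.** Represent elements of $G$ by their binary indices. The order and $*$ are computable on indices in polynomial time. The value of an index can be approximated in polynomial time, by repeated squaring at fixed precision in the product case. This gives the approximate tests.

To compute $\hat f$, approximate $f$ to within $\gamma$, and find by bisection an element of $G$ within $2\gamma$ of the result. For efficient functions, all these operations therefore have Boolean circuits that can be built in polynomial time. For computable functions they are computable finite tables, and hence still have circuits.

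**Encoding.** Use unary predicates for the bits of the labels and binary predicates for the bits of the role degrees. Add a symmetric binary predicate $E$. Role bits are read only on $E$-pairs, and all other pairs have degree 0. Give each circuit gate a fresh predicate, unary or binary as appropriate, and state its defining equivalence.

Conditions G2 and G4, general inclusions, role inclusions and crispness become sentences

$$\forall u\,\psi(u)\qquad\text{or}\qquad\forall u\forall w\,(E(u,w)\to\varphi(u,w)),$$

where $\psi,\varphi$ have no quantifiers or equality. Assertions become ground facts, which include $E(a,b)$ for a role assertion.

Condition G3 for a label $t=v(u,{\ge}n\,R.C)$ says two things:

- at most $n-1$ $E$-neighbours $w$ satisfy $R(u,w)*v(w,C)>t$;
- if $t>0$, at least $n$ of them satisfy $R(u,w)*v(w,C)\ge t$.

The comparisons are output gates, so these are counting conditions on binary predicates. Existential restrictions are the case $n=1$, and features are handled in the same way.

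Representing individuals by singleton predicates, we obtain a two-variable sentence with counting that is satisfiable iff a grid model exists. It has polynomial size for efficient functions. This proves decidability and the NExpTime bound.

Without nominals, keep the individuals in an ABox, and remove equalities by renaming. For each unary predicate $B$, add a role $B'$ with the axioms

$$B\sqsubseteq\forall(E\sqcap\neg B').\bot,\qquad\neg B\sqsubseteq\forall(E\sqcap B').\bot .$$

On $E$-pairs, $B(u)$ is now $B'(u,w)$, and $B(w)$ is $B'(w,u)$. Each sentence of the second form above thus becomes $\top\sqsubseteq\forall(E\sqcap\neg\varphi).\bot$. The counting conditions become number restrictions on safe roles. The result is an $\mathcal{ALCQI}b$ knowledge base, which proves the ExpTime bound.

**The acyclic case.** Consider $\mathcal{ALC}(\mathbf D)$ without general inclusions. Guess the identification of the individuals, their labels and the role degrees between them. Check G1, G2 and G5, and check that no named successor exceeds the label of a restriction.

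For each positive restriction label that is not yet attained, guess a new successor and its role degree. Label it only on concepts of depth smaller than the greatest depth labelled at its parent. Check crispness and G2, and check that it attains the required label and exceeds no restriction label for that role. A feature is allowed one successor of positive degree in total, which must attain all its positive labels.

Process the new successors recursively, one at a time. The recursion has depth at most $N$ and uses polynomial space. A grid model supplies successful guesses. Conversely, successful guesses give a finite structure whose missing labels are determined by G2 and G3, and G5 does not mention those labels. Savitch's theorem gives the PSpace bound. ∎

## B ON NON-COMPUTABLE BOUNDS

We prove Proposition 4.

**(a)** By Proposition 3(a), every bound is left-c.e. Conversely, let $x\in[0,1]$ be the supremum of a computable sequence of dyadic rationals in $[0,1)$.

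Take a deterministic machine with two binary stacks and a register $O$, which runs forever. Besides stack operations, it may reset $O$ to 0, replace $O$ by $(O+b)/2$ for a bit $b$, and *emit* $O$. Two stacks simulate a Turing machine, so we can arrange that the emitted numbers are exactly the given sequence.

Code the states by distinct rationals in $[0,1]$. Code the empty stack by 0, and the pushing of $b$ by

$$\pi_b(y)=(y+2b+1)/4 .$$

The maps $\pi_0,\pi_1$ are injective, and their ranges are disjoint and avoid 0. Use concept names for the state, the two stacks and $O$, and one further name $A$. Let $r$ be a feature, and write $Y'$ for $\exists r.Y$.

Each transition is a conjunction of affine conditions. For a stack $Y$, pushing is $Y'=\pi_b(Y)$, popping is $Y=\pi_b(Y')$, testing for emptiness is $Y=0=Y'$, and doing nothing is $Y'=Y$. The state and $O$ are treated likewise. An emitting transition has the additional condition $O\le A$.

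Express $C\le D$ by the concept $\min(1,1-C+D)$, and equality by two such inequalities. Express conjunction and disjunction by minimum and maximum. Each condition then holds iff its concept has degree 1. Let $Z$ be the conjunction of $\exists r.\top$, the condition $A'=A$, and the disjunction of all transitions. Let $I$ describe the initial configuration, and put

$$\mathcal K=\{\langle a{:}I,1\rangle,\ \langle\top\sqsubseteq Z,1\rangle\}.$$

In a model, each element has a unique $r$-successor of degree 1, and $Y'$ is the value of $Y$ there. By induction, the $r$-path from $a$ follows the run of the machine. The value of $A$ is constant on this path and is at least every emitted number. Hence $A(a)\ge x$. The run itself, with $A=x$ everywhere, is a model. So $glb(\mathcal K,a{:}A)=x$.

**(b)** Add a transitive role $S$ with $r\sqsubseteq S$, and replace the general inclusion by $\langle a{:}Z,1\rangle$ and $\langle a{:}\forall S.Z,1\rangle$. By induction, each later element of the path is an $S$-successor of $a$ to degree 1, and so satisfies $Z$ to degree 1. The run remains a model when $S$ is the transitive closure of $r$. No general inclusion is left, so $F$ is constantly $x$.

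**(c)** It suffices to define the function $\Delta$ with $\Delta(1)=1$ and $\Delta(y)=0$ for $y<1$. After replacing $I$ and $Z$ in (a) by $\Delta(I)$ and $\Delta(Z)$, a tolerance in $[0,1)$ does not change the models. For the product residuum, $\Delta(y)=(1-y)\Rightarrow0$.

Now let $f$ be discontinuous and piecewise linear. This means that the cube is partitioned into finitely many sets, each defined by strict and non-strict rational linear inequalities, and that $f$ is rational affine on each.

By discontinuity, some piece $P$, with affine function $g$, has a point $\mathbf p$ in its closure with $\varepsilon=|f(\mathbf p)-g(\mathbf p)|>0$. Such points are described by rational linear conditions, so we may take $\mathbf p$ rational. Choose a rational $\mathbf q\in P$ with $|g(\mathbf q)-g(\mathbf p)|<\varepsilon/2$.

For $y<1$, the point $y\mathbf p+(1-y)\mathbf q$ lies in $P$, and its $f$-value is more than $\varepsilon/2$ away from $f(\mathbf p)$. Let $\theta$ be a continuous piecewise linear modifier that equals 1 at $f(\mathbf p)$ and vanishes at distance $\varepsilon/2$ or more from it. Then $\Delta(y)=\theta(f(y\mathbf p+(1-y)\mathbf q))$. ∎
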